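\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\SKt}{\mathbf{SKt}}
\newcommand{\DKt}{\mathbf{DKt}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\FD}{\lozenge}
\newcommand{\PD}{\blacklozenge}
\newcommand{\FB}{\square}
\newcommand{\PB}{\blacksquare}
\newcommand{\col}[1]{\mathsf{#1}}
\newcommand{\pin}{\mathit{in}}
\newcommand{\pout}{\mathit{out}}

\title{On the Cost of the Correspondence between Deep and Shallow\\
Nested Sequent Calculi for Tense Logics with Path Axioms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
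We consider the deep and the shallow nested sequent calculi that Gor\'e,
Postniece and Tiu gave for tense logic with path axioms, and determine the
worst-case cost of passing from the first to the second. For every fixed finite
set of path axioms, a deep derivation of a formula with $n$ inferences can be
turned into a cut-free shallow derivation with $2^{O(n^2/\log n)}$ inferences.
Our main result is that this is optimal. We construct a single path axiom, and
formulae with deep derivations of $O(n)$ inferences, whose cut-free shallow
derivations all have height $2^{\Omega(n^2/\log n)}$. The lower bound persists
when the shallow calculus is given analytic cuts and any fixed finite set of
sound schematic structural rules whose premises contain no new variables. It
does not cover unrestricted cut. The same coding gives a path axiom for which
it is PTIME-complete to decide whether a formula can be propagated between two
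given nodes.
\end{abstract}

\section{Introduction}

Nested sequents are trees that carry a multiset of formulae at each node, and a
calculus can work on them in two ways. A \emph{shallow} calculus acts at the
root. Like Belnap's display logic~\cite{Belnap}, it has display postulates for
changing the root, and it expresses axioms by structural rules that reshape the
tree. A \emph{deep} calculus acts at any node, and can express axioms by
propagation rules that send formulae across the tree. Building on
Kashima~\cite{Kashima} and Kracht~\cite{Kracht}, Gor\'e, Postniece and
Tiu~\cite{GPT} gave a shallow calculus $\SKt\Pb$ and a deep calculus $\DKt\Pb$
for every extension of tense logic by a set $\Pb$ of path axioms. They proved
that the two derive the same sequents.

We ask how far this equivalence can be strengthened. The translation of
propagation rules in \cite{GPT} introduces cuts and comes with no bound on
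length. For fixed finite $\Pb$, the same paper shows that the side condition of
a propagation rule can be checked in polynomial time. Both calculi are thus
proof systems in the usual sense of proof complexity, and one might expect
their cut-free parts to be polynomially equivalent. We show that this fails for
some $\Pb$, and we find the largest possible gap up to a constant factor in the
exponent.

\paragraph{\em Long propagation paths.}
A propagation rule sends a formula along a walk whose label belongs to a
context-free language determined by $\Pb$. The walk may revisit nodes, so it
can be far longer than the sequent. In arbitrary labelled graphs with $n$
nodes, shortest context-free walks have worst-case length
$2^{\Theta(n^2/\log n)}$, by a theorem of Pierre~\cite{Pierre}. Our setting is
much narrower. The graph is a tree, every edge can be crossed in both
directions, and the grammar has just two nonterminals, each the converse of the
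other. We show that the same growth occurs even so.

\paragraph{\em Contraction and sharing.}
A long walk does not by itself force a long shallow derivation. Read upwards, a
structural rule replaces a path by a single edge, and contraction can then copy
that edge at no further cost. We show that, for our axiom, such sharing never
helps. Each edge created in this way receives a weight and a direction. The
largest weight of a walk that respects the directions is unchanged by
contraction, and a sound structural rule can raise it only by an additive
constant.

\paragraph{\em Summary of results.}
\begin{itemize}
\item For fixed finite $\Pb$, a $\DKt\Pb$-derivation of a formula with $n$
inferences yields a cut-free $\SKt\Pb$-derivation with $2^{O(n^2/\log n)}$
inferences (Theorem~\ref{thm:upper}). This combines a direct simulation with
Pierre's upper bound.

\item For one path axiom $\alpha$ there are formulae with deep derivations of
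$O(n)$ inferences that need cut-free shallow derivations of height
$2^{\Omega(n^2/\log n)}$ (Theorem~\ref{thm:main}). This remains so with
analytic cuts and with any fixed finite set of sound structural rules in the
sense of Definition~\ref{def:structural}. So the gap cannot be closed by a
better choice of structural rules. Since the bound is on height, it also holds
for derivations written as directed acyclic graphs.

\item For another path axiom, the propagation problem that \cite{GPT} places in
PTIME is PTIME-complete (Theorem~\ref{thm:ptime}).
\end{itemize}
Both axioms are long and built for the purpose. When the propagation languages
are regular, as for transitivity, euclideanness, S4 and S5, our simulation is
quadratic.

\paragraph{\em Outline of the paper.}
Section~\ref{sec:logic} recalls the calculi and Section~\ref{sec:upper} proves
the upper bound. Section~\ref{sec:grammar} constructs a grammar that needs very
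large parses on small trees. Section~\ref{sec:coding} codes any such grammar by
one path axiom. Section~\ref{sec:lower} proves the lower bound, and
Section~\ref{sec:related} discusses related and future work.

\section{Tense logic with path axioms}
\label{sec:logic}

Formulae are built from atoms and negated atoms by $\land$, $\lor$, $\FB$,
$\PB$, $\FD$ and $\PD$. We write $\overline A$ for the negation normal form of
$\lnot A$. The letter $e$ ranges over $\{\FD,\PD\}$, with $[e]$ the dual box
and $e^{-1}$ the other diamond. For a string $\sigma=e_1\cdots e_r$ we put
$\sigma^{-1}=e_r^{-1}\cdots e_1^{-1}$. Logarithms are to base $2$.

A \emph{frame} is a set of points with a binary relation $R$, whose pairs we
call edges. An edge $zRz'$ gives a $\FD$-step from $z$ to $z'$ and a $\PD$-step
from $z'$ to $z$. The formula $eA$ is true at $z$ if some $e$-step leads from
$z$ to a point where $A$ is true. A \emph{$\sigma$-walk} is a sequence of
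consecutive steps whose labels spell $\sigma$. A \emph{homomorphism} of frames
is a map that preserves $R$.

A \emph{path axiom} is a scheme $\sigma X\to eX$. For a path axiom $\alpha$ of
this form, an \emph{$\alpha$-frame} is one in which there is an $e$-step from
$z$ to $z'$ whenever there is a $\sigma$-walk from $z$ to $z'$. A set $\Pb$ of
path axioms determines the productions $e\Rightarrow\sigma$ and
$e^{-1}\Rightarrow\sigma^{-1}$, for each $\sigma X\to eX$ in $\Pb$. The
\emph{propagation language} $L_e$ consists of the strings obtainable from $e$
by zero or more uses of these productions. It is context-free when $\Pb$ is
finite.

A \emph{sequent} is a finite multiset of formulae and of expressions
$\circ\{\Delta\}$ and $\bullet\{\Delta\}$, where $\Delta$ is a sequent. We
write $(\FD)\{\Delta\}$ for $\circ\{\Delta\}$ and $(\PD)\{\Delta\}$ for
$\bullet\{\Delta\}$. Similarly, $(e_1\cdots e_r)\{\Delta\}$ stands for
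$(e_1)\{\cdots(e_r)\{\Delta\}\cdots\}$, which is $\Delta$ when $r=0$. The tree
of a sequent is itself a frame, with $iRj$ when $j$ is a $\circ$-child of $i$
or $i$ is a $\bullet$-child of $j$. A homomorphism $h$ from this frame to a
model \emph{falsifies} the sequent if every formula at every node $i$ is false
at $h(i)$. The sequent is \emph{$\alpha$-valid} if it cannot be falsified in a
model on an $\alpha$-frame. This agrees with the formula translation of
sequents in \cite{GPT}.

The shallow system $\SKt$ has the following rules.
\[
\frac{}{\Gamma,a,\overline a}\;\mathit{id}\qquad
\frac{\Gamma,A\quad\Gamma,B}{\Gamma,A\land B}\;\land\qquad
\frac{\Gamma,A,B}{\Gamma,A\lor B}\;\lor\qquad
\frac{\Gamma,(e)\{A\}}{\Gamma,[e]A}\;[e]\qquad
\frac{\Gamma,(e)\{\Delta,A\}}{\Gamma,(e)\{\Delta\},eA}\;e
\]
\[
\frac{\Gamma,\Delta,\Delta}{\Gamma,\Delta}\;\mathit{ctr}\qquad
\frac{\Gamma}{\Gamma,\Delta}\;\mathit{wk}\qquad
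\frac{\Gamma,(e)\{\Delta\}}{(e^{-1})\{\Gamma\},\Delta}\;\mathit{res}\qquad
\frac{\Gamma,A\quad\Delta,\overline A}{\Gamma,\Delta}\;\mathit{cut}
\]
The display postulate $\mathit{res}$ moves the root across one edge, and is its
own inverse. System $\SKt\Pb$ adds, for each $\sigma X\to eX$ in $\Pb$, the
rule on the left below.
\[
\frac{\Gamma,(e)\{\Delta\}}{\Gamma,(\sigma)\{\Delta\}}
\qquad\qquad\qquad
\frac{\Sigma[eA]_i[A]_j}{\Sigma[eA]_i[\emptyset]_j}
\]
The deep system $\DKt\Pb$ has $\mathit{id}$, $\land$, $\lor$ and $[e]$,
applicable at any node and with the principal formula kept in the premises. Its
only other rule is the \emph{propagation rule} on the right above. Read
upwards, it adds $A$ at node $j$, provided that $eA$ occurs at node $i$ and
some walk from $i$ to $j$ has its label in $L_e$.

The \emph{length} of a derivation is its number of inferences, and its
\emph{height} is the largest number of inferences on a branch. A derivation of
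a formula $A$ is \emph{analytic} if every cut formula is a subformula of $A$ or
of $\overline A$.

\section{From $\DKt\Pb$ to $\SKt\Pb$: an upper bound}
\label{sec:upper}

Fix a finite set $\Pb$. The constants in this section depend on it. To simulate
a propagation without cut, we lay the walk out as a fresh branch of the sequent
and shrink that branch to one edge. We treat the shrinking first.

\begin{lemma}\label{lem:shrink}
If $\sigma\in L_e$, then $\Gamma,(\sigma)\{\Delta\}$ is derivable from
$\Gamma,(e)\{\Delta\}$ in $\SKt\Pb$ without cut, by $O(|\sigma|+1)$ inferences.
\end{lemma}
\begin{proof}
A smallest parse tree for $\sigma$ has $O(|\sigma|+1)$ nodes, since no
nonterminal repeats along a chain of nodes with the same yield. We argue by
induction on this tree, reading rules upwards and spending a bounded number of
inferences on each node.

If no production is used, there is nothing to do. Otherwise let the first
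production be $e\Rightarrow e_1\cdots e_r$, and split $\sigma$ accordingly as
$\sigma_1\cdots\sigma_r$. For $i=1,\dots,r$ in turn, replace $\sigma_i$ by
$e_i$ using the induction hypothesis, and apply $\mathit{res}$ across the new
edge. We reach $(e_r^{-1}\cdots e_1^{-1})\{\Gamma\},\Delta$. If
$e_r^{-1}\cdots e_1^{-1}X\to e^{-1}X$ is in $\Pb$, apply its rule and then
$\mathit{res}$. Otherwise apply $\mathit{res}$ $r$ times and then the rule for
$e_1\cdots e_rX\to eX$.
\end{proof}

Write $\Gamma_i$ for the sequent $\Gamma$ with its root moved to node $i$.

\begin{lemma}\label{lem:unfold}
If $\Gamma$ has a $\sigma$-walk from $i$ to $j$, then $\Gamma_j$ is derivable
from $\Gamma_i,(\sigma)\{\Gamma_j\}$ by $O(|\sigma|+1)$ uses of $\mathit{ctr}$,
$\mathit{wk}$ and $\mathit{res}$.
\end{lemma}
\begin{proof}
By induction on the walk. The empty walk needs one contraction. Otherwise let
the first step lead to $i'$, and write $\sigma=e\sigma'$,
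$\Gamma_i=\Delta,(e)\{\Delta'\}$ and $\Gamma_{i'}=(e^{-1})\{\Delta\},\Delta'$.
Put $\Theta=(\sigma')\{\Gamma_j\}$. We start from
$\Delta,(e)\{\Delta'\},(e)\{\Theta\}$. Two weakenings under $(e)$, each taking
three inferences, and one contraction give $\Delta,(e)\{\Delta',\Theta\}$. Then
$\mathit{res}$ gives $\Gamma_{i'},\Theta$, and the induction hypothesis
applies.
\end{proof}

The \emph{rational index} $r_L(n)$ of a language $L$ is the least $r$ such that
every nondeterministic finite automaton with at most $n$ states that accepts a
word of $L$ accepts one of length at most $r$~\cite{BCN}. For regular $L$, the
product construction gives $r_L(n)=O(n)$. Pierre~\cite{Pierre} proved that
generators of the context-free languages, such as the Dyck language on two
pairs of brackets, have rational index $2^{\Theta(n^2/\log n)}$. If $L$ is the
image of $L'$ under a rational transduction, then
$r_L(n)\le cn(r_{L'}(cn)+1)$ for some constant $c$~\cite{BCN}. Hence
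\begin{equation}\label{eq:pierre}
r_L(n)\le 2^{O(n^2/\log n)}\qquad\text{for every context-free language }L.
\end{equation}

\begin{theorem}\label{thm:upper}
Let $\Pb$ be a fixed finite set of path axioms. A formula with a
$\DKt\Pb$-derivation of length $n$ has a cut-free $\SKt\Pb$-derivation of
length $2^{O(n^2/\log n)}$. If $L_\FD$ and $L_\PD$ are regular, it has one of
length $O(n^2)$.
\end{theorem}
\begin{proof}
Only the box rules create nodes, so every sequent in the deep derivation has at
most $n$ nodes. An instance of $\mathit{id}$, $\land$, $\lor$ or $[e]$ is
simulated by $O(n)$ uses of $\mathit{res}$, the corresponding shallow rule and
at most one contraction.

Consider a propagation from $i$ to $j$ with conclusion $\Gamma$. Viewing
$\Gamma$ as an automaton with initial state $i$ and final state $j$, we can
choose a walk with label $\sigma\in L_e$ and $|\sigma|\le r_{L_e}(n)$. Moving
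the root of the premise to $j$ gives $\Gamma_j,A$. By $\mathit{wk}$ and
$\mathit{res}$ we obtain $\Gamma_i,(e)\{\Gamma_j,A\}$. Since $eA$ occurs at the
root of $\Gamma_i$, the rule $e$ and a contraction give
$\Gamma_i,(e)\{\Gamma_j\}$. Lemmas~\ref{lem:shrink} and~\ref{lem:unfold} lead
to $\Gamma_j$, and we move the root back.

The total length is $O(n(n+r_{L_\FD}(n)+r_{L_\PD}(n)))$. Both claims follow,
the first by (\ref{eq:pierre}).
\end{proof}

\section{Grammars on trees}
\label{sec:grammar}

We now leave tense logic aside and allow arbitrarily many edge labels and
nonterminals. A \emph{word tree} is a finite, non-empty, prefix-closed set $D$
of words over a finite alphabet. A \emph{grammar} is a context-free grammar
whose terminals are the letters $a$ and their copies $\bar a$, with
$\bar{\bar a}=a$. When $ua\in D$, the terminal $a$ \emph{moves} $u$ to $ua$,
and $\bar a$ moves $ua$ to $u$.

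\begin{definition}
A \emph{fact} is an expression $N(u,v)$ with $N$ a nonterminal and $u,v\in D$.
An \emph{instance} of a production $N\Rightarrow x_1\cdots x_r$ is a sequence
$u_0,\dots,u_r$ in $D$ such that $x_i$ moves $u_{i-1}$ to $u_i$ whenever $x_i$
is a terminal. Its premises are the facts $x_i(u_{i-1},u_i)$ for which $x_i$ is
a nonterminal, and its conclusion is $N(u_0,u_r)$. A fact \emph{holds} if it is
the conclusion of a finite tree of instances with no open premises, called a
\emph{parse}. Its \emph{cost} is the least number of instances in a parse.
\end{definition}

We want one grammar, and word trees with $O(n)$ nodes, in which some fact has
cost $2^{\Omega(n^2/\log n)}$. The two arguments of a fact will serve as two
registers.

\subsection{Computing with pairs of nodes}

A word tree is \emph{marked} if all its non-empty words begin with a special
letter $\triangleright$, which occurs nowhere else. We omit this letter when
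naming nodes. Recall that a relation on words is \emph{rational} if it is
accepted by a finite automaton whose transitions are labelled by pairs $(a,b)$,
where each of $a$ and $b$ is a letter or is empty. The next lemma is the
classical link between such relations and linear grammars; see \cite{Berstel}.

\begin{lemma}\label{lem:rational}
For every rational relation $\rho$ there is a grammar with a nonterminal
$N_\rho$ such that, in every marked word tree, $N_\rho(u,v)$ holds if and only
if the nodes $u$ and $v$ satisfy $u\mathrel\rho v$.
\end{lemma}
\begin{proof}
Take a nonterminal $N_q$ for each state $q$. Use
$N_q\Rightarrow\bar\triangleright\,\triangleright$ for initial $q$,
$N_{q'}\Rightarrow\bar a\,N_q\,b$ for each transition $(a,b)$ from $q$ to $q'$,
and $N_\rho\Rightarrow N_q$ for accepting $q$. By induction, $N_q(u,v)$ holds
exactly when some run on $(u,v)$ ends in $q$. The nodes that such a run passes
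through exist because the tree is prefix-closed.
\end{proof}

Thus the production $V\Rightarrow N_{\rho^{-1}}\,U\,N_{\rho'}$ infers
$V(u',v')$ from $U(u,v)$ exactly when $u\mathrel\rho u'$ and
$v\mathrel{\rho'}v'$. We say that it rewrites the left node by $\rho$ and the
right node by $\rho'$.

For $\ell\ge2$ put $k=\ell-\lceil\log\ell\rceil$, so that $1\le k\le\ell-1$ and
$2^\ell/(2\ell)\le2^k\le2^\ell/\ell$. For $0\le s<2^\ell$, let $[s]$ be the
$\ell$-bit expansion of $s$, least significant bit first, followed by the
letter $\$$. Let $D_\ell$ be the marked word tree formed by the prefixes of
\begin{itemize}
\item the words $[s]$ for $0\le s<2^\ell$, and the single word $[2^k]\,!$;
\item the words $u\#v$, where $u$ and $v$ are binary, $|u|\le\ell$, and either
$v$ is empty or $|uv|\le k$.
\end{itemize}
There are at most $k2^{k+1}\le2^{\ell+1}$ words $u\#v$ with $v$ non-empty, so
$|D_\ell|=O(2^\ell)$.

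Call a relation $Q(n_1,n_2,n_3,n_4)$ on $\ell$-bit numbers \emph{synchronous}
if one nondeterministic finite automaton, independent of $\ell$, recognises it
by reading the four expansions in parallel.

\begin{lemma}\label{lem:transfer}
Let $Q$ be synchronous and let $U$ and $V$ be distinct nonterminals. There is a
finite set of productions, independent of $\ell$ and otherwise using fresh
nonterminals, whose combined effect on $D_\ell$ is exactly the one-premise rule
\[
\frac{U([n_1],[n_2])}{V([n_3],[n_4])}\qquad
\text{provided } n_1<2^k \text{ and } Q(n_1,n_2,n_3,n_4).
\]
\end{lemma}
\begin{proof}
Take a nonterminal $U_q$ for each state $q$ of the automaton. Use the following
rational rewritings, where $u$ and $v$ range over binary words.
\[
\begin{array}{lll}
 & \text{left node} & \text{right node}\\[2pt]
U\text{ to }U_q,\ q\text{ initial}
 & v0^j\$\mapsto\#v\quad(j\ge0) & u\$\mapsto u\$\\
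U_q\text{ to }U_{q'}
 & u\#\beta_1v\mapsto u\beta_3\#v & \beta_2u\$\mapsto u\beta_4\$\\
U_q\text{ to }V,\ q\text{ accepting}
 & u\#\mapsto u\$ & u\$\mapsto u\$
\end{array}
\]
The middle line is present for each transition from $q$ to $q'$ on the bits
$(\beta_1,\beta_2,\beta_3,\beta_4)$. If $\beta_1=0$, it also allows
$u\#\mapsto u\beta_3\#$ on the left.

The first line applies exactly to pairs $([n_1],[n_2])$ with $n_1<2^k$, because
$\#v$ is a node if and only if $|v|\le k$. Each use of the middle line
lengthens the part before $\#$ by one, and the last line needs this part to
have length $\ell$. So the middle line is used exactly $\ell$ times. During
these uses the left node reads the bits of $n_1$ and writes those of a number
$n_3$, the right node reads the bits of $n_2$ and writes those of a number
$n_4$, and the states form an accepting run. Conversely, when $n_1<2^k$ every
accepting run can be followed in this way, since all the intermediate words
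belong to $D_\ell$.
\end{proof}

The position of $\#$ serves as a clock. Making room for this clock is the
source of the factor $\log n$ in the final bound.

\subsection{Doubling the cost at each step}

Put $m=2^{\ell-1}$. We think of a pair $(s,b)$ with $b<m$ as the time $sm+b$.
The pair $\mathit{next}(s,b)$ for the following time is $(s,b+1)$ if $b<m-1$,
and $(s+1,0)$ if $b=m-1$. Let $G_0$ be the grammar that implements these five
rules.
\begin{enumerate}
\item $W([0],[0])$ holds.
\item From $W([s],[b])$ infer $Z([b],[s+b])$, if $s<2^k$ and $s+b<2^\ell$.
\item From $W(u,v)$ and $Z(v,v')$ infer $Y(u,v')$.
\item From $Y([s],[c])$ infer $W([s'],[b'])$, if $s<2^k$, $0\le c-s<m$ and
$(s',b')=\mathit{next}(s,c-s)$.
\item From $W([2^k],v)$ infer $S([2^k]\,!,v)$.
\end{enumerate}
Rule 1 is $W\Rightarrow N_\rho$ for $\rho=0^*\$\times0^*\$$. Rules 3 and 5 are
$Y\Rightarrow WZ$ and $S\Rightarrow\bar{!}\,W$. Rules 2 and 4 come from
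Lemma~\ref{lem:transfer}. Indeed, an automaton can guess the bits of $c-s$ and
check additions with a carry; a number is below $m$ when its last bit is $0$;
and it equals $m-1$ when its expansion is $1\cdots10$. So $G_0$ does not depend
on $\ell$.

Rules 2--4 are meant to use one $W$-fact twice in order to produce the next. A
parse can also combine two different $W$-facts, but this never takes it beyond
the later of the two.

\begin{proposition}\label{prop:cost}
Let $n=2^\ell$, $u_0=[2^k]\,!$ and $v_0=[0]$. For $G_0$ on $D_\ell$, the fact
$S(u,v_0)$ holds if and only if $u=u_0$, and $S(u_0,v_0)$ has cost at least
$2^{n^2/(4\log n)}$.
\end{proposition}
\begin{proof}
If $W([s],[b])$ holds with $s<2^k$ and $b<m$, then $s+b<2^\ell$, and rules 2--4
give the $W$-fact for $\mathit{next}(s,b)$. Hence $W([2^k],[0])$ holds, and the
first claim follows from rule 5.

Every $W$-fact that holds has the form $W([s],[b])$ with $b<m$. We show by
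induction on parses that a parse of a $W$-fact with time $t$ uses rule 1 at
least $2^t$ times. This is clear if the parse ends with rule 1. Otherwise it
ends with rule 4 applied to some $Y([s],[c])$. This fact comes from
$W([s],[b])$ and $Z([b],[c])$, and the latter comes from $W([s_1],[b])$ with
$c=s_1+b$. The two earlier $W$-facts have times $t_0=sm+b$ and $t_1=s_1m+b$.
The conclusion has time
\[
t=sm+(c-s)+1=t_0+(s_1-s)+1 .
\]
If $s_1=s$, then $t_0=t_1=t-1$. If $s_1<s$, then $t\le t_0$. If $s_1>s$, then
$c-s<m$ gives $t\le(s+1)m\le t_1$. In every case $2^{t_0}+2^{t_1}\ge2^t$, which
completes the induction.

Finally, $W([2^k],[0])$ has time $2^{k+\ell-1}\ge n^2/(4\log n)$.
\end{proof}

\section{Coding a grammar by one path axiom}
\label{sec:coding}

Fix any grammar $G$. We define a path axiom $\alpha_G$ and, for each word tree
$D$, a tree-shaped frame $T(D)$ on which the axiom generates one edge for each
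fact that holds. The points of $T(D)$ have \emph{levels} $0,\dots,H$, and every
edge goes up by one level.

\subsection{Colours and links}

The \emph{colours} are the terminals and nonterminals of $G$ together with five
new symbols $\col{start}$, $\col{enter}$, $\col{call}$, $\col{leave}$ and
$\col{stop}$. Number them $1,\dots,K$ and put $H=K+3$. For a set $I$ of colours
let
\[
t_I=\FD\,\zeta_1\cdots\zeta_K\,\FD,\qquad
\zeta_c=\begin{cases}\FD&\text{if }c\in I,\\ \FD\PD\FD&\text{if }c\notin I,\end{cases}
\]
and write $t_c$ for $t_{\{c\}}$. An \emph{$I$-link} is a simple path with label
$t_I$ from a point of level $1$ to a point of level $H$, whose inner points lie
on no other edges. In our frames, every edge above level $1$ belongs to a link.
These paths and the next lemma come from the reduction of constraint problems
to digraph homomorphism~\cite{FV,BDJN}.

\begin{lemma}\label{lem:link}
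Let $z$ have level $1$. There is a $t_c$-walk from $z$ to $z'$ if and only if
there is an $I$-link from $z$ to $z'$ with $c\in I$.
\end{lemma}
\begin{proof}
Given such a link, follow it, crossing an edge three times wherever $t_c$ has
the block $\FD\PD\FD$ and $t_I$ has the block $\FD$. Conversely, the inner
points of a $t_c$-walk from $z$ have levels $2,\dots,H-1$, so the walk runs
through a single $I$-link. It contains three consecutive $\FD$-steps, of which
the middle one goes from level $c+1$ to level $c+2$. If $c\notin I$, the edges
of the link between these two levels are the three edges of a block
$\FD\PD\FD$. Each of them starts at a point without predecessors or ends at a
point without successors. So none can be that middle step, and $c\in I$.
\end{proof}

\subsection{The frame and the axiom}

The points of level $H$ in $T(D)$ are the nodes $u\in D$, an \emph{entry room}
for each $u\in D$, and an \emph{exit room} for each pair $(u,N)$ with $u\in D$
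and $N$ a nonterminal. The points of level $1$ and their links are as follows.
\begin{itemize}
\item For each $ua\in D$, there is a point with an $\{a\}$-link to $u$ and an
$\{\bar a\}$-link to $ua$.
\item For each $u$, the point $\pout_u$ has a $\{\col{call}\}$-link to $u$ and
a $\{\col{start},\col{enter}\}$-link to the entry room of $u$.
\item For each $(u,N)$, the point $\pin_{u,N}$ has an $\{N\}$-link to $u$ and a
$\{\col{leave},\col{stop}\}$-link to the exit room of $(u,N)$.
\item For each room, there is a point whose only link, the \emph{idle link},
leads to that room and has all colours except $\col{start}$ and $\col{stop}$.
\end{itemize}
Finally, each point $z$ of level $1$ has its own predecessor $f(z)$ of level
$0$, called its \emph{foot}. As an undirected graph, $T(D)$ is a tree with
$O(|D|)$ points, and the feet are leaves. The \emph{shortcut} of a fact
$N(u,v)$ is the additional edge from $f(\pout_u)$ to $\pin_{v,N}$.

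Define the code of a terminal $x$, of a nonterminal $N$, and of a production
$p=(N\Rightarrow x_1\cdots x_r)$ by
\[
\widehat x=t_x^{-1}\,t_{\bar x},\qquad
\widehat N=t_{\col{call}}^{-1}\,\PD\FD\,t_N,\qquad
\widehat p=t_{\col{enter}}^{-1}\,t_{\col{call}}\;
\widehat{x_1}\cdots\widehat{x_r}\;t_N^{-1}\,t_{\col{leave}} .
\]
If $p_1,\dots,p_g$ are the productions of $G$, then $\alpha_G$ is the axiom
$wX\to\FD X$, where
\[
w=\FD\,t_{\col{start}}\;\widehat{p_1}\cdots\widehat{p_g}\;t_{\col{stop}}^{-1}.
\]
The rooms let one string stand for all the productions. A $w$-walk idles in an
entry room, carries out one production, and then idles in an exit room.

\begin{lemma}\label{lem:walks}
Let $T'$ be $T(D)$ with the shortcuts of some set of facts added.
\begin{enumerate}
\item Every $w$-walk in $T'$ leads from $f(\pout_u)$ to $\pin_{v,N}$, where
$N(u,v)$ is the conclusion of an instance of a production. Its steps along
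shortcuts are exactly one $\FD$-step along the shortcut of each premise of this
instance.
\item Every instance whose premises all have their shortcuts in $T'$ arises
from a $w$-walk in this way.
\end{enumerate}
\end{lemma}
\begin{proof}
We list all the possible moves, using Lemma~\ref{lem:link}. The prefix
$\FD t_{\col{start}}$ climbs $H$ levels, so the walk starts at level $0$. It
passes through some $\pout_u$, whose only predecessor is its foot, and reaches
the entry room of $u$.

Each $\widehat p$ is a sequence of \emph{dips} $t_c^{-1}t_{c'}$ or
$t_c^{-1}\PD\FD t_{c'}$, in which neither colour is $\col{start}$ or
$\col{stop}$. From a room, every dip can be made along the idle link. It then
returns to the room and meets no shortcut. The only other possibility from a
room is to descend from an entry room with $c=\col{enter}$, since no dip
descends with colour $\col{leave}$. This can happen only in the first dip of
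some $\widehat p$, and it takes the walk from the entry room of $u$ to $u$.

Suppose that this happens for $p=(N\Rightarrow x_1\cdots x_r)$. From a node
$u'\in D$, the code of a terminal can be followed exactly when the terminal
moves $u'$, and it leads to the node so reached. The code of a nonterminal $N'$
leads to $\pout_{u'}$, then to $f(\pout_{u'})$, and then to a successor that
has a link with colour $N'$. That successor must be some $\pin_{v',N'}$. So the
walk crosses the shortcut of $N'(u',v')$ and arrives at $v'$. Hence the ways of
following $\widehat{x_1}\cdots\widehat{x_r}$ from $u$ to a node $v$ trace
exactly the instances of $p$ with conclusion $N(u,v)$ whose premises have their
shortcuts in $T'$. The last dip of $\widehat p$ leads from $v$ to the exit room
of $(v,N)$, and all later dips return there.

The suffix $t_{\col{stop}}^{-1}$ cannot be followed from an entry room. From
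the exit room of $(v,N)$ it leads to $\pin_{v,N}$. So a $w$-walk carries out
exactly one production, and any production can be the one chosen.
\end{proof}

Let $T^*(D)$ be $T(D)$ with the shortcuts of all the facts that hold.

\begin{corollary}\label{cor:coding}
$T^*(D)$ is an $\alpha_G$-frame. For $\Pb=\{\alpha_G\}$, the fact $N(u,v)$
holds if and only if $T(D)$ has a walk from $f(\pout_u)$ to $\pin_{v,N}$ with
label in $L_\FD$.
\end{corollary}
\begin{proof}
The first claim follows from Lemma~\ref{lem:walks}(1). In an $\alpha_G$-frame,
the ends of a walk with label in $L_e$ are joined by an $e$-step, by induction
on the number of productions used. This gives the ``if'' direction. For the
converse, use induction on a parse. Take the $w$-walk given by
Lemma~\ref{lem:walks}(2) for its last instance, and replace each shortcut on it
by the walk given by the induction hypothesis.
\end{proof}

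\subsection{Hardness of the propagation problem}

Before returning to derivations, we note that the coding also shows the
polynomial-time bound of \cite[Section 6.2]{GPT} to be best possible in terms
of complexity classes.

\begin{theorem}\label{thm:ptime}
There is a path axiom for which the following problem is PTIME-complete under
logspace reductions: given a sequent, a node $i$ containing $\FD A$, and a node
$j$, decide whether the propagation rule can send $A$ from $i$ to $j$.
\end{theorem}
\begin{proof}
Membership in PTIME is proved in \cite{GPT}. By Ullman and Van
Gelder~\cite{UvG}, there is a context-free grammar for which it is
PTIME-complete to decide whether two vertices of an edge-labelled directed
graph are joined by a directed walk with label in its language. Given such a
graph, name its vertices by binary words and take its labels to be fresh
letters. Form the marked word tree $D$ of the prefixes of $u\$$, for each
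vertex $u$, and of $uav\$$, for each edge from $u$ to $v$ with label $a$. The
edges with label $a$ are given by composing, inside $D$, the rational relations
$u\$\mapsto uav\$$ and $uav\$\mapsto v\$$. Replace each terminal $a$ of the
grammar by the two corresponding nonterminals of Lemma~\ref{lem:rational}. This
gives a fixed grammar $G$ for which it is PTIME-hard to decide whether a fact
holds. A sequent with frame $T(D)$ can be written in logarithmic space, so
Corollary~\ref{cor:coding} completes the reduction.
\end{proof}

\section{A lower bound for shallow calculi}
\label{sec:lower}

We prove the lower bound for all structural rules at once. We first show that a
sound structural rule can do no more than copy, delete, and apply the axiom a
bounded number of times. Throughout, $\alpha=\alpha_G$ for a grammar $G$.

\subsection{Sound structural rules}

\begin{definition}\label{def:structural}
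A \emph{pattern} is a sequent with variables in place of formulae. A
\emph{structural rule} consists of finitely many premise patterns and a
conclusion pattern, such that every variable of a premise occurs in the
conclusion. Its instances arise by substituting arbitrary sequents for the
variables. It is \emph{sound for $\alpha$} if every instance with
$\alpha$-valid premises has an $\alpha$-valid conclusion.
\end{definition}

Variables may be repeated, both in the premises and in the conclusion. The
rules $\mathit{ctr}$, $\mathit{wk}$ and $\mathit{res}$, and the rule for
$\alpha$ in $\SKt\{\alpha\}$, are all sound structural rules. The other rules
of $\SKt$ also preserve $\alpha$-validity. A sequent without formulae is
falsified on a single reflexive point. So a rule with a variable-free premise
is never used in a derivation built from sound rules, and we discard such
rules.

The \emph{closure} of a pattern is the $\alpha$-frame obtained from its frame
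by repeatedly adding an edge between the ends of a $w$-walk. The next lemma
adapts the canonical model argument for conjunctive queries~\cite{CM}.

\begin{lemma}\label{lem:sound}
Let a structural rule with conclusion $\Theta$ be sound for $\alpha$, and let
each of its premises contain a variable. Then there are a premise $\Theta'$ and
a homomorphism $g$ from $\Theta'$ to the closure of $\Theta$ such that every
variable at a node $i$ of $\Theta'$ occurs at $g(i)$ in $\Theta$.
\end{lemma}
\begin{proof}
Take an atom $a_\xi$ for each variable $\xi$. For a pattern $\Psi$, let
$\chi(\Psi)$ be the conjunction of $a_\xi$, for each variable $\xi$ at its
root, and of $e\,\chi(\Psi')$, for each $(e)\{\Psi'\}$ at its root. Then
$\chi(\Psi)$ is true at a point exactly when some homomorphism from $\Psi$
sends the root to that point and sends each node carrying a variable $\xi$ to a
point satisfying $a_\xi$. Let $E$ be the conjunction of all formulae
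$[e_1]\cdots[e_r]\,\overline{\chi(\Theta')}$, where $\Theta'$ is a premise and
$r$ lies between $0$ and the depth of $\Theta'$. Substitute
$\overline{a_\xi\land E}$ for each variable $\xi$.

Every premise $\Theta'$ becomes $\alpha$-valid. Indeed, a falsifying map would
make $\chi(\Theta')$ true at the image of the root, and $E$ true at the image
of a node carrying a variable, and these contradict each other. By soundness,
the conclusion becomes $\alpha$-valid too.

Now make $a_\xi$ true, in the closure of $\Theta$, at exactly the nodes
carrying $\xi$. If no $g$ existed, every $\chi(\Theta')$ would be false
throughout this model, and so $E$ would be true throughout. The identity map
would then falsify the conclusion, a contradiction.
\end{proof}

\subsection{The hard formulae}

Fix a word tree $D$ and a fact $S(u_0,v_0)$ that holds, with cost $d$. Assume
that $S(u,v_0)$ holds for no other $u$. Put $x=f(\pout_{u_0})$ and
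$y=\pin_{v_0,S}$. Root $T(D)$ at the root of $D$, and take atoms
$a_0,\dots,a_H$ and $b$. For each point $z$, let $\delta_z$ be the conjunction
of
\begin{itemize}
\item $a_i$, where $i$ is the level of $z$;
\item $e\,\delta_{z'}$ for each child $z'$ of $z$, where $e$ labels the step
from $z$ to $z'$;
\item $\FB b$ if $z=x$, and $\overline b$ if $z=y$.
\end{itemize}
Let $A_D=\overline{\delta_z}$ for $z$ the root. It has size $O(|D|)$.

\begin{lemma}\label{lem:deep}
$A_D$ has a derivation of length $O(|D|)$ in $\DKt\{\alpha\}$, with exactly one
propagation.
\end{lemma}
\begin{proof}
Applying $\lor$ and the box rules upwards, we reach a sequent with frame $T(D)$
that has $\FD\overline b$ at $x$ and $b$ at $y$. By Corollary~\ref{cor:coding}
we may propagate $\overline b$ to $y$, and then $\mathit{id}$ applies.
\end{proof}

Let $M$ be the model on $T^*(D)$ with the shortcut from $x$ to $y$ removed, in
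which $a_i$ is true exactly on level $i$ and $b$ is false only at $y$. The only
predecessor of $y$ in $M$ is $f(y)$. Each $\delta_z$ is therefore true at $z$,
and $A_D$ is false at the root. The next lemma will ensure that box rules, even
after analytic cuts, never force us to use a shortcut.

\begin{lemma}\label{lem:witness}
Let $[e]B$ be a subformula of $A_D$ or of $\overline{A_D}$ that is false at $z$
in $M$. Then some $e$-step of $T(D)$ leads from $z$ to a point where $B$ is
false in $M$.
\end{lemma}
\begin{proof}
If $[e]B$ is $\FB b$, then $z=f(y)$ and we step to $y$. Otherwise
$B=\overline{\delta_{z'}}$ for a point $z'$ reached from its parent by an
$e$-step. Some $e$-step of $M$ leads from $z$ to a point satisfying
$\delta_{z'}$, and this point has the same level as $z'$. Shortcuts join only
levels $0$ and $1$, so this step will do except possibly in two cases.

The first is that $e=\FD$ and $z'$ has level $1$. This cannot occur, because
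points of level $0$ are leaves and so are not parents. The second is that
$e=\PD$ and $z'$ has level $0$. Then $z$ has level $1$, and $\delta_{z'}$ is
$a_0$ or $a_0\land\FB b$. We step to $f(z)$, which satisfies $a_0$. If the
conjunct $\FB b$ is present, then some predecessor of $z$ satisfies it, so
$z\ne y$. Hence $f(z)\ne f(y)$, and $f(z)$ satisfies $\FB b$ as well.
\end{proof}

\subsection{Weights of sequents}

We give each step of $T^*(D)$ a weight $\omega$. A step along an edge of $T(D)$
has weight $0$, in either direction. The $\FD$-step along a shortcut has the
cost of its fact as weight, and the $\PD$-step has weight $-\infty$. The weight
of a walk is the sum of the weights of its steps. The cost of the conclusion of
an instance is at most one more than the total cost of its premises. So
Lemma~\ref{lem:walks}(1) gives:
\begin{equation}\label{eq:weight}
\text{the ends of any $w$-walk $\pi$ in $T^*(D)$ are joined by a shortcut of
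weight at most $\omega(\pi)+1$.}
\end{equation}

\begin{definition}
A \emph{placement} of a sequent $\Gamma$ is a homomorphism $h$ from $\Gamma$ to
$T^*(D)$ such that every formula at every node $i$ is false at $h(i)$ in $M$.
Its \emph{weight} $\Phi(h)$ is the maximum of $\omega(h(\pi))$ over all walks
$\pi$ in $\Gamma$.
\end{definition}

A step followed by its reverse has total weight at most $0$, and a walk in a
tree with no such pair is a simple path. So the maximum exists and is attained
on a simple path. If $\Phi(h)<d$, then $h$ sends no edge to the shortcut from
$x$ to $y$, and so $h$ falsifies $\Gamma$ in $M$.

\begin{lemma}\label{lem:step}
For each rule as in Lemma~\ref{lem:sound} there is a constant $c$, independent
of $D$, with the following property. If the conclusion of an instance has a
placement $h$, then some premise has a placement $h'$ with
$\Phi(h')\le\Phi(h)+c$.
\end{lemma}
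\begin{proof}
Take $\Theta$, $\Theta'$ and $g$ as in Lemma~\ref{lem:sound}. Since $T^*(D)$ is
an $\alpha$-frame, every homomorphism $h$ from $\Theta$ to $T^*(D)$ is also a
homomorphism from the closure of $\Theta$. We claim that for each step $\gamma$
of the closure there are a walk $\pi_\gamma$ in $\Theta$ with the same ends and
a number $c_\gamma\ge0$, both independent of $D$ and $h$, such that
\[
\omega(h(\gamma))\le\omega(h(\pi_\gamma))+c_\gamma .
\]
For a step of $\Theta$, take the step itself and $c_\gamma=0$. Treat the other
edges in the order in which they are added. Suppose that an edge is added
because of a $w$-walk $\gamma_1\cdots\gamma_r$ of earlier steps. For its
$\FD$-step, (\ref{eq:weight}) lets us take the walk
$\pi_{\gamma_1}\cdots\pi_{\gamma_r}$ and the number $1+\sum_ic_{\gamma_i}$. By
(\ref{eq:weight}) again, $h$ sends the edge to a shortcut. The image of its
$\PD$-step thus has weight $-\infty$, and any walk in $\Theta$ with the right
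ends will do. This proves the claim. Let $c$ be the number of edges of
$\Theta'$ multiplied by an upper bound for the $c_\gamma$.

Now consider an instance, with conclusion $\Gamma$, and let $\Gamma'$ be the
premise obtained from $\Theta'$. Extend $g$ to a map from the nodes of
$\Gamma'$ to those of $\Gamma$, by sending the sequent substituted for a
variable at $i$ identically onto a copy substituted for that variable at
$g(i)$. Every formula at a node also occurs at its image under $g$, so
$h'=h\circ g$ is a placement of $\Gamma'$.

Choose a simple path in $\Gamma'$ that attains $\Phi(h')$. It crosses each edge
of $\Theta'$ at most once. The map $g$ sends such a crossing to a step $\gamma$
of the closure of $\Theta$, and sends every other step to a step of $\Gamma$.
Replace each such $\gamma$ by $\pi_\gamma$. The result is a walk in $\Gamma$
whose image under $h$ has weight at least $\Phi(h')-c$.
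\end{proof}

\begin{proposition}\label{prop:lower}
For every finite set $\Sc$ of structural rules sound for $\alpha$ there is a
constant $c\ge1$, independent of $D$, such that every analytic derivation of
$A_D$ in $\SKt+\Sc$ has height at least $d/c$.
\end{proposition}
\begin{proof}
Let $c\ge1$ bound the constants of Lemma~\ref{lem:step} for $\mathit{ctr}$,
$\mathit{wk}$, $\mathit{res}$ and the rules of $\Sc$. Every formula in an
analytic derivation of $A_D$ is a subformula of $A_D$ or of $\overline{A_D}$,
because the premises of structural rules have no new variables.

We climb a branch of the derivation, keeping a placement $h$ of the current
sequent. Initially we place the single node of the end sequent at the root of
$T(D)$, so $\Phi(h)=0$. Suppose that $\Phi(h)<d$, so that $h$ falsifies the
current sequent in $M$. Consider the inference that has this sequent as its
conclusion.
\begin{itemize}
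\item It is not $\mathit{id}$, whose conclusion cannot be falsified.
\item For $\lor$, $\FD$ and $\PD$, the same map $h$ falsifies the premise in
$M$. For $\land$, it falsifies one of the two premises.
\item For $\mathit{cut}$, one of the two cut formulae is false at the image of
the root. A restriction of $h$ places the corresponding premise, and the weight
does not grow.
\item For $[e]$, Lemma~\ref{lem:witness} extends $h$ to the new leaf along an
edge of $T(D)$. The weight is unchanged.
\item For a structural rule, Lemma~\ref{lem:step} places a premise and raises
the weight by at most $c$.
\end{itemize}
So we can keep climbing until the weight reaches $d$. This takes at least $d/c$
inferences.
\end{proof}

\begin{theorem}\label{thm:main}
There are a path axiom $\alpha$ and formulae $A_n$ of size $O(n)$, for
$n=4,8,16,\dots$, over a fixed finite set of atoms, with the following
properties.
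\begin{enumerate}
\item $A_n$ has a $\DKt\{\alpha\}$-derivation of length $O(n)$, with exactly
one propagation.
\item For every finite set $\Sc$ of structural rules sound for $\alpha$, in the
sense of Definition~\ref{def:structural}, there is a constant $c$ such that
every analytic derivation of $A_n$ in $\SKt+\Sc$ has height at least
$2^{n^2/(4\log n)}/c$.
\end{enumerate}
In particular, the second bound holds for cut-free derivations in
$\SKt\{\alpha\}$.
\end{theorem}
\begin{proof}
Take $\alpha=\alpha_{G_0}$. For $n=2^\ell$, let $A_n$ be the formula
$A_{D_\ell}$ for the fact $S(u_0,v_0)$ of Proposition~\ref{prop:cost}. Apply
Lemma~\ref{lem:deep} and Proposition~\ref{prop:lower}.
\end{proof}

The deep derivation of $A_n$ has $O(n^3)$ symbols, so the separation remains
exponential if symbols are counted instead of inferences.

\begin{corollary}
Let $F_\Pb(n)$ be the least number such that every formula with a
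$\DKt\Pb$-derivation of length at most $n$ has a cut-free $\SKt\Pb$-derivation
of length at most $F_\Pb(n)$. Then $F_\Pb(n)\le2^{O(n^2/\log n)}$ for every
finite $\Pb$, and $F_{\{\alpha\}}(n)=2^{\Theta(n^2/\log n)}$ for the axiom
$\alpha$ of Theorem~\ref{thm:main}.
\end{corollary}
\begin{proof}
Combine Theorems~\ref{thm:upper} and~\ref{thm:main}, noting that $F_\Pb$ is
monotone.
\end{proof}

\section{Conclusion and related work}
\label{sec:related}

Propagation rules were introduced in \cite{GPT} to remove the choices that
structural rules force on proof search. Our results show that they can also
shorten the proofs themselves exponentially. The side condition of a
propagation rule can be checked by computing each fact once and reusing it. For
the axiom $\alpha$, an analytic shallow derivation must instead pay for every
use.

\paragraph{\em Related work.}
The calculi, their equivalence and the reading of path axioms as grammars are
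due to Gor\'e, Postniece and Tiu~\cite{GPT}. Lemma~\ref{lem:unfold} iterates
their derived medial rules. Tiu, Ianovski and Gor\'e~\cite{TIG} extended the
equivalence to context-free grammar logics with many modalities.

Ciabattoni, Lyon, Ramanayake and Tiu~\cite{CLRT} translate labelled derivations
for path axioms into shallow ones by way of the deep calculus, without a bound
on length. The closest quantitative work that we know is by Lyon~\cite{Lyon}.
He proves that cut-free display proofs for primitive tense logics are
polynomially equivalent to a restricted class of labelled proofs, called
strict. In the labelled calculus of \cite{CLRT}, the formula $A_n$ has a
derivation of length $O(n^2)$: unfold it as in Lemma~\ref{lem:deep}, add the
shortcuts one at a time, and finish with a diamond rule and $\mathit{id}$. By
Theorem~\ref{thm:main}, no translation from that calculus into cut-free shallow
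derivations is polynomial for the axiom $\alpha$.

The rational index is due to Boasson, Courcelle and Nivat~\cite{BCN}. The
growth rate $2^{\Theta(n^2/\log n)}$ for arbitrary automata is
Pierre's~\cite{Pierre}; see also \cite{CMS}, where such walks are compressed
into certificates of quadratic size. Proposition~\ref{prop:cost} attains this
rate on trees. We proved it directly because storing an arbitrary automaton in
a tree, as in Theorem~\ref{thm:ptime}, would lose at least logarithmic factors
in the exponent. Coding colours by oriented paths is a technique of Feder and
Vardi~\cite{FV}, and the paths $t_I$ are those of Bul\'in, Deli\'c, Jackson and
Niven~\cite{BDJN}.

\paragraph{\em Future work.}
We have made no attempt to shorten $\alpha$, and we do not know how short a
path axiom with superpolynomial $F_\Pb$ can be. It would also be interesting to
know which intermediate growth rates occur, and whether polynomial growth of
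$F_\Pb$ can be decided from $\Pb$. Finally, Lemma~\ref{lem:witness} depends on
cuts being analytic, and our lower bound says nothing about derivations with
arbitrary cuts.

\end{document}
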